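\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hf}{\widehat{f}}

\begin{document}

\title[Relative arbitrage problem for factor models]{Relative arbitrage problem for smooth and analytic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Analytic foliation, degenerate diffusion, factor model, mean curvature flow, relative arbitrage, stochastic portfolio theory, viscosity solutions}
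\subjclass[2020]{91G10, 93E20, 49L25, 53E10, 57R30}

\begin{abstract}
Lai, Shkolnikov and Soner characterized the time horizon $T^*$ beyond which a market of $d$ assets can be beaten when $m$ eigenvalues of its instantaneous covariation matrix are bounded below, in a convexified sense, and all are bounded above. We ask whether the horizon is the same for time-homogeneous factor models, in which this matrix is a function of the market weights that has rank exactly $m$ and obeys the bounds on the whole simplex. We answer the question for all $1\le m\le d-2$ and all positive initial weights. For smooth factor loadings, the horizon is $T^*$ if $d\ge4$ and zero if $d=3$. For real-analytic loadings, it is $T^*$ if $m\le d-3$ and zero if $m=d-2$. The nearly optimal models are built by changing the topology of the level sets of a subsolution. The exceptions come from the theorems of Poincar\'e--Bendixson and Haefliger.
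\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A basic observation of stochastic portfolio theory, due to Fernholz \cite{Fer02}, is that volatility alone can make it possible to outperform the market. Let the weights $\mu=(\mu_1,\ldots,\mu_d)$ of $d\ge3$ assets form a continuous semimartingale in the probability simplex. A self-financing strategy is a \textit{relative arbitrage} over $[0,T]$ if its value $V$, in units of the total capitalization, satisfies $V\ge0$ and $V(T)\ge V(0)$ almost surely, and $V(T)>V(0)$ with positive probability. Under conditions that include a non-degenerate covariation matrix, such strategies exist for every $T>0$ (see \cite{FKK05}, \cite[Section 5]{FKR18}). A lower bound on the aggregate volatility does not have this effect \cite[Section 6]{FKR18}. Larsson and Ruf \cite{LR21,LR24} characterized the sharp horizon under a lower bound on the trace of the covariation matrix.

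\medskip

Motivated by the factor models of empirical finance, Lai, Shkolnikov and Soner \cite{LSS25} replaced the trace by an ordered eigenvalue. Put $n:=d-1$, fix $m\in\{1,\ldots,n-1\}$ and $L\ge1$, and let $k:=n-m$. We identify $\rr^n$ with the hyperplane $\{y\in\rr^d:\sum_iy_i=0\}$ and describe a market by $X:=\mu-(\frac1d,\ldots,\frac1d)$, which takes values in the simplex $K:=\{y\in\rr^n:\min_iy_i\ge-\frac1d\}$. With $\lambda_{(j)}$ denoting the $j$-th largest eigenvalue, their hypothesis on $a=\dd\langle X\rangle/\dd t$ is
\begin{equation}\label{hyp}
\lambda_{(m)}(a)\ge1,\qquad\lambda_{(1)}(a)\le L.
\end{equation}
To obtain a compact control problem, they relax it to the convex condition
\begin{equation}\label{conv}
\lambda_{(n-j+1)}(a)+\cdots+\lambda_{(n)}(a)\ge j-k\quad\text{for }j=k+1,\ldots,n,\qquad\lambda_{(1)}(a)\le L.
\end{equation}
The sharp horizon for markets that start from $x$ and obey \eqref{conv} is
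\begin{equation}\label{value}
T^*=v(x):=\sup_{\mathrm P\in\mathcal P_x}\mathrm P\text{-}\mathrm{ess}\inf\,\tau_K,
\end{equation}
where $\mathcal P_x$ consists of the laws of continuous martingales from $x$ obeying \eqref{conv}, and $\tau_K$ is the exit time from $K$. The function $v$ is positive on the interior $\mathring K$. It is characterized in \cite{LSS25} by an elliptic equation which, for $L=1$, is the arrival time equation of the codimension $k$ mean curvature flow of \cite{AS96}.

\medskip

The martingales in \eqref{value} need not resemble factor models. Their covariation may be path-dependent and discontinuous, and its rank may vary. We ask whether actual factor models can be beaten sooner. Let
\[
\cS:=\big\{\sigma\in\rr^{n\times m}:\ I\preceq\sigma^\top\sigma\preceq LI\big\},
\]
so that the matrices $\sigma\sigma^\top$, $\sigma\in\cS$ are precisely the covariation matrices of rank $m$ satisfying \eqref{hyp}.

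\begin{defn}
A \textit{factor model} is a continuous map $\sigma$, the matrix of loadings, from an open neighborhood of $K$ to $\cS$. A market \textit{follows} the model if $\dd\langle X\rangle(t)=(\sigma\sigma^\top)(X(t))\,\dd t$; its finite variation part is arbitrary. We write $T^*_\infty(x)$ for the supremum of all $T>0$ such that some market on $[0,T]$ starts from $x$, follows a $C^\infty$ factor model, and is free of relative arbitrage over $[0,T]$. Here $\sup\varnothing:=0$. The horizon $T^*_\omega(x)$ is defined in the same way with real-analytic models.
\end{defn}

A martingale market has no relative arbitrage. Conversely, a market without relative arbitrage over $[0,T]$ is a martingale on $[0,T]$ under some absolutely continuous probability measure (see \cite[Theorem 1.4]{DS95} and \cite[proof of Theorem 3.1]{LR21}). Hence $T^*_\omega\le T^*_\infty\le v$, and the problem is to decide how long a driftless factor model can stay in $K$ with probability one.

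\medskip

There is a reason to expect a gap. Optimal martingales should move tangentially to the level sets of $v$, and no nowhere vanishing continuous vector field on a ball is tangent to its boundary. Indeed, the diffusions for $d=3$ in \cite[Section 6]{FKR18} and \cite[Theorem 4.3]{LR21} rotate around the barycenter, where their normalized loadings are discontinuous. Cox and Robinson \cite{CR23} showed that the rotationally symmetric equation has no strong solution from that point. In higher dimensions, the optimal martingales of \cite[Theorem 1.7]{LR24} are constructed under the assumption that $v$ is $C^2$, and the projection-valued controls of Soner and Touzi \cite{ST03} are general adapted processes. Our main result identifies exactly when a gap occurs.

\begin{thm}\label{main}
Let $d\ge3$, $1\le m\le d-2$, $L\ge1$, and $x\in\mathring K$. Then,
\[
T^*_\infty(x)=\begin{cases}v(x)&\text{if }d\ge4,\\0&\text{if }d=3,\end{cases}
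\qquad\qquad
T^*_\omega(x)=\begin{cases}v(x)&\text{if }m\le d-3,\\0&\text{if }m=d-2.\end{cases}
\]
More precisely, if $d\ge4$ and $0<T<v(x)$, there is a smooth factor model $\sigma$ for which the solution of
\begin{equation}\label{sde}
\dd X(t)=\sigma(X(t))\,\dd W(t),\qquad X(0)=x,
\end{equation}
with $W$ an $m$-dimensional Brownian motion, stays in a fixed compact subset of $\mathring K$ on $[0,T]$ almost surely. If $m\le d-3$, then $\sigma$ can be chosen real-analytic, and polynomial if in addition $L>1$.
\end{thm}

The two vanishing statements follow from a criterion that requires no symmetry of the domain and, in the analytic case, allows the rank to vary.

\begin{thm}\label{short}
Let $n\ge2$, let $U\subset\rr^n$ be open and convex, and let $a$ map $U$ to the positive semidefinite $n\times n$ matrices. Suppose that either
\begin{enumerate}[(a)]
\item $a$ is real-analytic and has rank at least $n-1$ everywhere, or
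\item $n=2$ and $a=\sigma\sigma^\top$ with a locally Lipschitz $\sigma:U\to\rr^2\setminus\{0\}$.
\end{enumerate}
Then, for any $T>0$ and any compact $C\subset U$, there is no $C$-valued continuous martingale on $[0,T]$ with $\dd\langle X\rangle(t)=a(X(t))\,\dd t$.
\end{thm}

\begin{rmk}
\begin{enumerate}[(a)]
\item For $d\ge4$ and $x\in\mathring K$, Theorem \ref{main} shows that $v(x)$ is also the sharp horizon under the original hypothesis \eqref{hyp}. Thus, the passage to \eqref{conv} loses nothing.
\item For $m=1$, a time change identifies $v$ with the value function of \cite{LR21}. When $d\ge4$, that horizon is therefore approached on $\mathring K$ by analytic diffusions driven by a single Brownian motion.
\item By Theorem \ref{short}(a), if the covariation matrix of the weights is an analytic function of the weights near the simplex, with rank at least $d-2$, then relative arbitrage exists over every horizon. Non-degeneracy would mean rank $d-1$. By Theorem \ref{main}, the bound $d-2$ cannot be lowered when $d\ge4$.
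\item Our models depend on $x$ and $T$. We make no claim about $T=v(x)$.
\end{enumerate}
\end{rmk}

The paper is organized as follows. In Section \ref{sec2}, we replace $v$ by a smooth function with star-shaped level sets that is a strict subsolution on most of them. In Section \ref{sec3}, we show that any smooth frame tangent to the level sets of such a subsolution can be deformed into nearly optimal loadings. In Section \ref{sec4}, we drill thin tunnels through the level sets, so that a tangent frame exists and extends to the whole simplex, and then pass from smooth to analytic loadings. Section \ref{sec5} proves Theorem \ref{short}.

\section{Barriers}\label{sec2}

In Sections \ref{sec2}--\ref{sec4} we fix $x\in\mathring K$ and $T\in(0,v(x))$. For $p\ne0$ and a symmetric matrix $M$, let $\ell_1\ge\cdots\ge\ell_{n-1}$ be the eigenvalues of the quadratic form $M$ on $p^\perp$, and set
\begin{equation}\label{G}
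G(p,M):=\min\Big\{-\frac12\tr(\sigma^\top M\sigma):\ \sigma\in\cS,\ \sigma^\top p=0\Big\}
=-\frac12\sum_{i=1}^m(L\ell_i^+-\ell_i^-).
\end{equation}
The function $G$ is continuous, and non-increasing in $M$. The nonlinearity of \cite{LSS25} is $F=G-\frac L2\sum_{i>m}\ell_i^+$. If $G>0$, then $\ell_m<0$ and so $F=G$. Thus, $F\le1$ implies $G\le1$. We use the following facts from \cite[Theorem 1.1, Proposition 2.4, Lemma 3.1, Example 3.1]{LSS25}.
\begin{enumerate}[(V1)]
\item The function $v$ is bounded and upper semicontinuous on $\rr^n$, and vanishes outside $K$.
\item If $\varphi$ is $C^2$ and $v-\varphi$ has a local maximum at $y$, with $v(y)>0$ and $\nabla\varphi(y)\ne0$, then $G(\nabla\varphi(y),\nabla^2\varphi(y))\le1$.
\item If the closed ball of radius $r$ around $y$ lies in $K$ and $v\ge t$ on it, then $v(y)\ge t+r^2/m$.
\end{enumerate}
The last fact combines the dynamic programming principle with the solution of the problem for a ball.

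\begin{defn}
A \textit{barrier} is a triple $(E,u,J)$ consisting of a compact set $E\subset\mathring K$ containing $x$, a smooth function $u$ defined near $E$, and a finite union $J$ of compact intervals with Lebesgue measure $|J|>T$, such that $u(x)>\max J$, $u<\min J$ on $\partial E$, and
\begin{equation}\label{strict}
\nabla u\ne0,\qquad G(\nabla u,\nabla^2u)<1
\end{equation}
on $E\cap u^{-1}(J)$.
\end{defn}

\begin{lemma}\label{verif}
Let $(E,u,J)$ be a barrier and $\sigma$ a smooth factor model such that
\begin{equation}\label{fit}
\sigma^\top\nabla u=0,\qquad\tfrac12\tr(\sigma^\top\nabla^2u\,\sigma)>-1
\end{equation}
on $E\cap u^{-1}(J)$. Then, the solution of \eqref{sde} stays in $E$ on $[0,T]$ almost surely.
\end{lemma}

\begin{proof}
Let $\tau$ be the hitting time of $\partial E$. Take a smooth $h$ such that $0\le h'\le1$, $h'$ is supported in $J$, and $\int h'>T$. By It\^o's formula and \eqref{fit}, $h(u(X(t)))\ge h(u(x))-t$ for $t\le\tau$. Hence $\tau\ge\int h'>T$.
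\end{proof}

The symmetry of the simplex enters only through the next lemma, which is a probabilistic form of Alexandrov reflection.

\begin{lemma}\label{radial}
There is a $c>0$ such that $v(\lambda z)\ge v(z)+c(1-\lambda)^2|z|^2$ for all $z\in K$ and $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
Let $0<s\le z_i-z_j$, and obtain $z'$ from $z$ by transferring the amount $s$ from coordinate $i$ to coordinate $j$. Then $z'$ is the mirror image of $z$ in the hyperplane $\{y_i-y_j=b\}$, where $b:=z_i-z_j-s\ge0$. The reflection replaces $(y_i,y_j)$ by $(y_j+b,y_i-b)$, so it maps $K\cap\{y_i-y_j\ge b\}$ into $K$. Given $X$ with law in $\mathcal P_z$, follow the mirror image of $X$ until the hyperplane is hit, and $X$ itself afterwards. The resulting process has its law in $\mathcal P_{z'}$ and lies in $K$ whenever $X$ does. Therefore, $v(z')\ge v(z)$.

Every point of the convex hull $P(z)\subset K$ of the coordinate permutations $\pi z$ is reached by finitely many such transfers \cite[Chapter 2]{MOA11}, so $v\ge v(z)$ on $P(z)$. For unit vectors $e,z\in\rr^n$, the numbers $e\cdot\pi z$ have mean zero and do not all vanish. By compactness, their maximum is at least some $c_1>0$. Thus, for every $z\in K$, the set $P(z)$ contains the ball of radius $c_1|z|$ around $0$. By convexity it contains the ball of radius $c_1(1-\lambda)|z|$ around $\lambda z$, and (V3) applies.
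\end{proof}

We turn to the main result of this section. Its proof uses Perron's method \cite{Ish87} within a restricted class of subsolutions, as in \cite{BS13}, followed by a regularized maximum in the spirit of \cite{Ric68}.

\begin{prop}\label{star}
There are a function $u\in C^\infty(\rr^n)$, levels $t_0<t_1<u(x)$, and a set $J\subset(t_0,t_1)$ such that $(\{u\ge t_0\},u,J)$ is a barrier and $y\cdot\nabla u(y)<0$ on $A:=\{t_0\le u\le t_1\}$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Call a smooth $\varphi$ \textit{good} on an open set if, at every point $y\ne0$ of that set,
\[
y\cdot\nabla\varphi(y)<0\qquad\text{and}\qquad G(\nabla\varphi(y),\nabla^2\varphi(y))<1.
\]
Let $\mathcal W$ consist of the functions $w=\max(\varphi_0,\ldots,\varphi_N)$, $N\ge0$, where $\varphi_0\equiv0$ and each $\varphi_i$, $i\ge1$ is smooth on $\rr^n$, equal to a negative constant outside a compact subset of $\mathring K$, and good on a neighborhood of $\{\varphi_i=w\}$. The class $\mathcal W$ is closed under maxima, and its members are non-increasing along rays from $0$. Its pointwise supremum $\overline w:\rr^n\to[0,\infty]$ is lower semicontinuous. We claim:
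\begin{equation}\label{bump}
\begin{gathered}
\text{if $y\in\mathring K$, $\overline w(y)<\infty$, and $\varphi$ is good near $y$,}\\
\text{then $\overline w-\varphi$ has no strict local minimum at $y$.}
\end{gathered}
\end{equation}
Suppose otherwise, and normalize $\varphi(y)=\overline w(y)$. Take a small closed ball $B\subset\mathring K$ around $y$, and let $B'$ be the concentric open ball of half the radius. By compactness, there are $w\in\mathcal W$ and $\delta>0$ with $\varphi+\delta<w$ on $B\setminus B'$. Let $0\le\chi\le1$ be smooth, supported in $B$, and equal to $1$ on $B'$. The function $\varphi':=\chi(\varphi+\delta)-(1-\chi)$ is smaller than $w$ outside $B'$. Hence $\max(w,\varphi')\in\mathcal W$, although it exceeds $\overline w$ at $y$. This proves \eqref{bump}.

\medskip

\noindent\textbf{Step 2.} We show that $\overline w\ge v_\kappa:=\kappa^3v(\cdot/\kappa)$ for every $\kappa\in(0,1)$. If not, then
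\[
v_\kappa(z)-\overline w(y)-\delta^{-1}|z-y|^4
\]
attains a positive maximum at some $(z,y)$. Necessarily $v_\kappa(z)>0$, so $z\in\kappa K$, and $y\in\mathring K$ if $\delta>0$ is small.

If $z=y\ne0$, then $v_\kappa(\lambda z)\le v_\kappa(z)+\delta^{-1}(1-\lambda)^4|z|^4$, which contradicts Lemma \ref{radial} as $\lambda\uparrow1$. If $z=y=0$, then $\overline w\ge\overline w(0)-\delta^{-1}|\cdot|^4$. This contradicts \eqref{bump} for $\varphi=-|\cdot|^2/(2m)$, which has $G=\frac12$. Thus, $p:=4\delta^{-1}|z-y|^2(z-y)$ is non-zero. Since $p$ is a supergradient of $v_\kappa$ at $z$, Lemma \ref{radial} gives $p\cdot z\le0$. Consequently,
\[
p\cdot y=p\cdot z-p\cdot(z-y)<0.
\]

We apply the Crandall--Ishii Lemma \cite[Theorem 3.2]{CIL92}, after truncating $\overline w$ at the level $1+\max v$, which is above $\overline w(y)$. It yields $M\preceq M'$ such that $(p,M)$ is a limiting superjet of $v_\kappa$ at $z$ and $(p,M')$ is a limiting subjet of $\overline w$ at $y$. By (V2) and scaling, $G(p,M')\le G(p,M)\le\kappa<1$. Hence, at some $y'\in\mathring K$, the function $\overline w$ has a subjet $(p',M'')$ with $p'\cdot y'<0$ and $G(p',M'')<1$. The corresponding quadratic polynomial, with its Hessian slightly decreased, contradicts \eqref{bump}.

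For fixed $\lambda\in(0,1)$ and $y$ close to $x$, the map $z\mapsto y+\lambda(z-x)$ sends $K$ into $K$, so that $v(y)\ge\lambda^2v(x)$ by scaling. Therefore, $v_\kappa(x)>T$ for $\kappa$ close to $1$, and some $w=\max_i\varphi_i\in\mathcal W$ has $w(x)>T$.

\medskip

\noindent\textbf{Step 3.} Choose $0<t_0<t_1<w(x)$ with $t_1-t_0>T$. Call $t\in[t_0,t_1]$ \textit{exceptional} if $(t,t)$ is a critical value of one of the maps $(\varphi_i,\varphi_j):\rr^n\to\rr^2$, $1\le i<j\le N$. The exceptional levels form a compact set. Adding small constants to $\varphi_1,\ldots,\varphi_N$ preserves all the properties above. By the theorems of Sard and Fubini, for almost every choice of the constants the exceptional set is null. We can then pick a finite union $J\subset(t_0,t_1)$ of compact intervals that avoids it and has $|J|>T$.

Let $u:=\beta^{-1}\log\sum_{i=0}^Ne^{\beta\varphi_i}$, so that $w\le u\le w+\beta^{-1}\log(N+1)$. For large $\beta$, the set $\{u\ge t_0\}$ is a compact subset of $\mathring K$. With the probability weights $\pi_i:=e^{\beta(\varphi_i-u)}$,
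\begin{equation}\label{soft}
\nabla u=\sum_i\pi_i\nabla\varphi_i,\qquad
\nabla^2u=\sum_i\pi_i\nabla^2\varphi_i+\beta\sum_i\pi_i(\nabla\varphi_i-\nabla u)(\nabla\varphi_i-\nabla u)^\top.
\end{equation}
It suffices to check the remaining inequalities, for large $\beta$, along any sequence $\beta\to\infty$ and points $y_\beta\in\{t_0\le u\le t_1\}$ such that $y_\beta\to y$ and the weights at $y_\beta$ converge.

We have $t_0\le w(y)\le t_1<w(0)$. Hence $y\ne0$, and the limiting weights charge only indices $i\ge1$ with $\varphi_i(y)=w(y)$. So $\nabla u(y_\beta)$ tends to a vector $p$ with $y\cdot p<0$.

Now suppose that $u(y_\beta)\in J$, so that $w(y)\in J$. If a single index $i$ is charged, then $p=\nabla\varphi_i(y)$ and $\nabla^2u(y_\beta)\succeq\nabla^2\varphi_i(y)-o(1)I$, which gives \eqref{strict}. If two indices are charged, their gradients at $y$ are linearly independent, so one of them is not parallel to $p$. By \eqref{soft}, the eigenvalue $\ell_1$ in \eqref{G} then tends to $+\infty$, while the others stay bounded below. Thus $G\to-\infty$, and \eqref{strict} holds again.
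\end{proof}

\section{Construction of the loadings}\label{sec3}

Condition \eqref{strict} provides, at each point, a matrix $\sigma$ satisfying \eqref{fit}. It does not provide a continuous choice. We show that a smooth choice exists after a $C^1$-small change of $u$, as soon as the level sets carry some smooth tangent frame. The idea is to make $u$ very convex across thin walls and to rotate the loadings only inside these walls. The iteration by small rotations is reminiscent of convex integration \cite{Gro86}.

\begin{prop}\label{walls}
Let $u$ be smooth with $\nabla u\ne0$ on a bounded open set $O\subset\rr^n$, and let \eqref{strict} hold on a compact set $S\subset O$. Suppose that the columns of a smooth map $Q:O\to\rr^{n\times(n-1)}$ form an orthonormal basis of $(\nabla u)^\perp$, and write $Q_m$ for its first $m$ columns. Then, for every $\delta>0$, there are smooth maps $\hu:O\to\rr$ and $\hs:O\to\cS$ such that
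\begin{enumerate}[(a)]
\item $\|\hu-u\|_{C^1}\le\delta$, and $(\hu,\hs)=(u,Q_m)$ outside a compact subset of $O$;
\item $\nabla\hu\ne0$ and $\hs^\top\nabla\hu=0$ on $O$;
\item $\frac12\tr(\hs^\top\nabla^2\hu\,\hs)>-1$ on $S$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: Local data.} Put $c_0:=1/(2\sqrt n)$, and take $\gamma>0$ with $G(\nabla u,\nabla^2u)\le1-2\gamma$ on $S$. Let $\mathcal B$ be the set of $B\in\rr^{(n-1)\times m}$ with $I\preceq B^\top B\preceq LI$, and let $B_0\in\mathcal B$ be given by $QB_0=Q_m$.

Fix $y\in S$. The minimum in \eqref{G} at $y$ is attained at $Q(y)B_1$ for some $B_1\in\mathcal B$. We may multiply $B_1$ on the right by an orthogonal matrix. By the singular value decomposition, we may thus assume that $B_1=RB_0\Delta$, with $R\in SO(n-1)$ and $\Delta$ diagonal with entries in $[1,\sqrt L]$. So there is a smooth path $(B_s)_{s\in[0,1]}$ in $\mathcal B$ from $B_0$ to $B_1$. Choose an open ball $U\subset O$ around $y$ on which $\sqrt L\,\|Q-Q(y)\|\le c_0/2$ and on which $\sigma=QB_1$ satisfies
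\begin{equation}\label{margin}
\tfrac12\tr(\sigma^\top\nabla^2u\,\sigma)\ge-1+\gamma.
\end{equation}
Choose $0=s_0<\cdots<s_q=1$ with $\|B_s-B_{s_j}\|\le c_0/2$ for $s\in[s_j,s_{j+1}]$. The first column of $Q(y)B_{s_j}$ has length at least $1$. Let $\mathcal E_j$ be an orthonormal basis of $\rr^n$ whose sum is parallel to this column. The inner product of the column with each basis vector is at least $2c_0$ in absolute value, and therefore
\begin{equation}\label{transv}
|(QB_s)^\top e|\ge c_0\quad\text{on }U,\qquad s\in[s_j,s_{j+1}],\quad e\in\mathcal E_j.
\end{equation}
Finally, choose an open cube around $y$ with closure in $U$ and edges parallel to $\mathcal E_0$. Finitely many of these cubes, $C_1,\ldots,C_N$, cover $S$. Each comes with its own ball, path and bases.

\medskip

\noindent\textbf{Step 2: Walls.} Fix $\Lambda,\eta>0$. We construct a smooth $\sigma:O\to\cS$ with $\sigma^\top\nabla u=0$ and a smooth convex $\psi$ with $|\nabla\psi|\le\eta$, starting from $\sigma=Q_m$ and $\psi=0$. Call a point \textit{protected} if, at that point,
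\[
|\sigma^\top e|\ge c_0\quad\text{and}\quad\nabla^2\psi\succeq\Lambda\,ee^\top\qquad\text{for some unit vector }e.
\]
Our aim is that every point of $S$ be protected or satisfy \eqref{margin}.

To \textit{put a wall} on a hyperplane $\{e\cdot y=b\}$, $|e|=1$, means to add to $\psi$ the convex function $\eta'\sqrt{(e\cdot y-b)^2+\varepsilon^2}$, where $\varepsilon<\eta'/\Lambda$. After this, $\nabla^2\psi\succeq\Lambda\,ee^\top$ on an open slab around the hyperplane, and later walls preserve the inequality. We use $\eta'=2^{-i}\eta$ for the $i$-th wall.

First, put walls on the faces of all the cubes $C_l$. By \eqref{transv}, an open neighborhood $\mathcal N$ of $\bigcup_l\partial C_l$ is protected. The open sets $V_l:=C_l\setminus\bigcup_{l'<l}\overline{C_{l'}}$ are disjoint and cover $S\setminus\mathcal N$, so we may treat them one at a time. Fix $l$ and use the data of $C_l$. For $j=0,\ldots,q$ we achieve the following, by changing $\sigma$ only on compact subsets of $V_l$:
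\begin{quote}
there are a compact set $Z$ and an open set $V$, with $Z\subset V\subset V_l$, such that $\sigma=QB_{s_j}$ on $V$ and all points of $(S\cap V_l)\setminus Z$ are protected.
\end{quote}
For $j=0$, take $V=V_l$ and $Z=(S\cap V_l)\setminus\mathcal N$, which is compact because $\partial V_l\subset\mathcal N$.

To pass from $j$ to $j+1$, take a finite union $P$ of closed cubes with edges parallel to $\mathcal E_j$, such that $Z\subset\mathring P$ and $P\subset V$. Put walls on their faces, and let $Z'$ be what is left of $P$ after removing the new open slabs. This is a compact subset of $\mathring P$. Choose a smooth function $s(\cdot)$ with values in $[s_j,s_{j+1}]$ that equals $s_j$ outside a compact subset of $\mathring P$ and equals $s_{j+1}$ on an open neighborhood $V'\subset\mathring P$ of $Z'$. Redefine $\sigma:=QB_{s(\cdot)}$ on $P$. By \eqref{transv}, all points of $P\setminus Z'$ are protected. Points outside $P$ keep their protection. So $(Z',V')$ has the required properties.

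For $j=q$, the inequality \eqref{margin} holds on $Z$, and the aim is reached.

\medskip

\noindent\textbf{Step 3: Restoring tangency.} Below, $C$ does not depend on $\Lambda$ or $\eta$. After subtracting a constant, $\|\psi\|_{C^1(O)}\le C\eta$. Fix $\chi\in C_c^\infty(O)$ equal to $1$ near $S$, and let $\hu:=u+\chi\psi$. For small $\eta$, the normalized gradients $\nu$ of $u$ and $\widehat\nu$ of $\hu$ differ by at most $C\eta$. With the reflections $H_p:=I-2pp^\top/|p|^2$, put
\[
\hs:=H_{\nu+\widehat\nu}H_\nu\,\sigma.
\]
The orthogonal matrix $H_{\nu+\widehat\nu}H_\nu$ maps $\nu$ to $\widehat\nu$, and equals $I$ where $\nu=\widehat\nu$. This gives (a) and (b) for small $\eta$, as well as $\|\hs-\sigma\|\le C\eta$.

On $S$, we have $\nabla^2\hu=\nabla^2u+\nabla^2\psi\succeq\nabla^2u$. The left-hand side in (c) is therefore at least $-1+\gamma-C\eta$ where \eqref{margin} holds, and at least $\frac12\Lambda(c_0-C\eta)^2-C$ at protected points. Taking $\eta$ small and $\Lambda$ large proves (c).
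\end{proof}

\section{Factor models free of relative arbitrage}\label{sec4}

In this section $n\ge3$, and we prove the existence statements of Theorem \ref{main}. Let $u$, $t_0$, $t_1$, $J$ and $A$ be as in Proposition \ref{star}. The level sets of $u$ in $A$ bound topological balls, so no factor model is tangent to them. We begin by changing their topology. Jacobian matrices are denoted by $\DD$, and $\cc$ is identified with $\rr^2$.

\subsection{Drilling tunnels}

\begin{lemma}\label{coord}
There is a diffeomorphism $\Psi=(\zeta,\xi):\rr^n\to\cc\times\rr^{n-2}$ such that
\begin{enumerate}[(a)]
\item $u=t_1+1-|\Psi|^2$ on $A$, and $\{u>t_1\}=\{|\Psi|<1\}$, $\{u<t_0\}=\{|\Psi|^2>1+t_1-t_0\}$;
\item $\zeta(x)\ne0$ and $\xi(x)\ne0$;
\item $\DD\zeta\,\DD\zeta^\top=I$ on $\Gamma:=\{\zeta=0\}$, and $\DD\zeta\,\nabla u=0$ on $\Gamma\cap A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u(x)>t_1$ and $u$ decreases along rays in $A$, we have $u(0)>t_1$. Pick $o\ne x$ so close to $0$ that $u(o)>t_1$ and $(y-o)\cdot\nabla u(y)<0$ on $A$. Let $0\le\chi\le1$ be smooth, equal to $1$ near $A$, and compactly supported in the set where the latter inequality holds. The vector field $(1-\chi)(y-o)-\chi\nabla u$ has a positive inner product with $y-o$ for $y\ne o$. Its non-constant trajectories emanate from $o$ as rays, cross $A$ once, and tend to infinity.

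Let $\omega(y)$ be the initial direction of the trajectory through $y$. By interpolation along the trajectories, choose a smooth function $\rho$ on $\rr^n\setminus\{o\}$ that increases from $0$ to $\infty$ with positive derivative along each of them, equals $|y-o|$ near $o$, and equals $\sqrt{t_1+1-u}$ near $A$. Then $\rho\omega$ extends to a diffeomorphism of $\rr^n$ satisfying (a). After a rotation, (b) holds. Trajectories are mapped to rays, so $\nabla u$ is tangent to $\Gamma$ along $\Gamma\cap A$.

It remains to normalize $\DD\zeta$. Let $M(\xi):=-\frac12\log(\DD\zeta\,\DD\zeta^\top)$, evaluated at $\Psi^{-1}(0,\xi)$. It vanishes for small $|\xi|$, since $\Psi$ is an isometry near $o$. The smooth vector field
\[
(M(\xi)\zeta,0)-\frac{\zeta^\top M(\xi)\zeta}{|\zeta|^2+|\xi|^2}\,(\zeta,\xi)
\]
is tangent to the spheres around the origin, and vanishes where $\zeta=0$ or $\xi=0$. Its time-one map has the Jacobian $\mathrm{diag}(e^{M(\xi)},I)$ at $(0,\xi)$. Composing $\Psi$ with this map yields $\DD\zeta\,\DD\zeta^\top=I$ on $\Gamma$ and preserves the other properties.
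\end{proof}

From now on we put $u:=t_1+1-|\Psi|^2$ on all of $\rr^n$. By (a), we still have a barrier. Let $r_1:=|\zeta|$, $r_2:=|\xi|$, and, for $0<\varepsilon\le\eta\le1$,
\[
g(s):=\eta s+\varepsilon\log s.
\]
We define $r$, and $\tu$ on $\{r>0\}$, by
\[
\begin{array}{lll}
r:=r_1, & \tu:=u+g(r_1), & \text{if }k=1\text{ or }n=3,\\[2pt]
r:=\min(r_1,r_2),\quad & \tu:=u+g(r_1)+g(r_2),\quad & \text{if }k\ge2\text{ and }n\ge4.
\end{array}
\]
The logarithm drills the tunnels, and the linear term supplies the convexity that pays for them. Fix $t'\in(t_0,\min J)$ and let $E:=\{r>0,\ \tu\ge t'\}$.

\begin{prop}\label{drill}
For suitable $\eta$ and $\varepsilon$, the triple $(E,\tu,J)$ is a barrier, $\tu(x)>t_1$, and $\nabla\tu\ne0$ on $\{\tu\le t_1\}$.
\end{prop}

\begin{proof}
The constants $c,C>0$, and those implicit in $O(\cdot)$, do not depend on $\eta$ or $\varepsilon$. Since $\tu\le u+4\eta|\Psi|$, the set $E$ is a compact subset of $\{u>t_0\}$ for small $\eta$, and $\tu=t'$ on $\partial E$. By Lemma \ref{coord}(b), $\tu(x)>t_1$ for small $\eta$. Moreover, $\tu$ is a strictly concave function of $(r_1,\xi)$, respectively of $(r_1,r_2)$. So all its critical points are global maxima. It remains to show that $G(\nabla\tu,\nabla^2\tu)<1$ on $\tu^{-1}(J)$.

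Each $r_i$ is a convex function of $\Psi$, so $|\nabla r_i|\le C$ and $\nabla^2r_i\succeq-CI$ on $\{u\ge t_0,\ r_i>0\}$. Thus, for $\varepsilon=0$, the value and the gradient of $\tu$ differ from those of $u$ by $O(\eta)$, and $\nabla^2\tu\succeq\nabla^2u-C\eta I$. Now, $u$ satisfies \eqref{strict} on the preimage of a compact neighborhood of $J$. We can therefore fix $\eta$ with the following property: for every $r_0>0$, the desired inequality holds on $\tu^{-1}(J)\cap\{r\ge r_0\}$ once $\varepsilon$ is small enough. We show next that it holds on $\tu^{-1}(J)\cap\{r\le r_0\}$, for a small $r_0$ depending on $\eta$ and all small $\varepsilon$.

\medskip

\noindent\textbf{Case 1: $k\ge2$.} For $n\ge4$, consider the product of spheres through the given point on which $r_1$ and $r_2$ are constant. For $n=3$, take the circle on which $r_1$ and $\xi$ are constant. This manifold has dimension $n-2\ge m$, and $\tu$ is constant on it. For each of its unit tangent vectors $e$,
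\[
e^\top\nabla^2r_1\,e=\frac{|\DD\zeta\,e|^2}{r_1}+O(1),
\]
and the analogous formula holds for $r_2$ if $n\ge4$. Let $\sigma$ have orthonormal columns tangent to the manifold, the first one being tangent to the factor of radius $r$. Since $g'$ is decreasing,
\[
\tr(\sigma^\top\nabla^2\tu\,\sigma)\ge g'(r)\Big(\frac cr-C\Big)-C.
\]
As $g'\ge\eta$, this is positive for small $r$, and so $G<0$.

\medskip

\noindent\textbf{Case 2: $k=1$.} By Lemma \ref{coord}(c), the vectors $e:=\nabla r=\DD\zeta^\top\zeta/r$ and $e':=\DD\zeta^\top(\ii\zeta)/r$ are orthonormal up to $O(r)$. We have $\nabla^2r=e'e'^\top/r+O(1)$, whence
\[
\nabla\tu=\nabla u+g'(r)e,\qquad
\nabla^2\tu=\frac\eta r\,e'e'^\top+\frac\varepsilon{r^2}\big(e'e'^\top-ee^\top\big)+O\Big(1+\frac\varepsilon r\Big).
\]
Let $\nu:=\nabla\tu/|\nabla\tu|$, and let the columns of $\sigma$ be an orthonormal basis of $\nu^\perp$. Then,
\begin{equation}\label{neck}
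\tr(\sigma^\top\nabla^2\tu\,\sigma)\ge\frac\eta r\big(1-(\nu\cdot e')^2\big)+\frac\varepsilon{r^2}\big((\nu\cdot e)^2-(\nu\cdot e')^2\big)-C\Big(1+\frac\varepsilon r\Big).
\end{equation}
If the point lies in $A$, then $|\nabla u|\ge c$, and $\DD\zeta\,\nabla u=O(r)$ by Lemma \ref{coord}(c). For small $r$, it follows that $|\nabla\tu|\ge c(1+g')$ and $|\nabla\tu\cdot e'|\le Cr(1+g')$. Thus $\nu\cdot e'=O(r)$.

Otherwise $u>t_1$, so that $\varepsilon\log r\le\max J-t_1<0$ and $g'(r)\ge\varepsilon\exp(c/\varepsilon)$. For small $\varepsilon$ and $r$, the vector $\nu$ is then close to $e$, and $(\nu\cdot e')^2\le\frac14\le(\nu\cdot e)^2$.

In both situations, the right-hand side of \eqref{neck} is at least $\frac{\eta}{2r}-C(1+\frac\varepsilon r)$. This is positive for small $r$ and $\varepsilon$, and again $G<0$.
\end{proof}

We fix such $\eta$ and $\varepsilon$, and set
\[
O:=\{t'<\tu<t_1\},\qquad S:=\tu^{-1}(J'),
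\]
where $J'\subset(t',t_1)$ is a compact neighborhood of $J$, so small that $\tu$ satisfies \eqref{strict} on $S$. Given a frame $Q$ on $O$, Proposition \ref{walls} applies to $\tu$. If $\delta$ is small and $\hu$ is extended by $\tu$, then $E\cap\hu^{-1}(J)\subset S$. Hence $(E,\hu,J)$ is a barrier, and $(\hu,\hs)$ satisfies \eqref{fit}. To use Lemma \ref{verif}, we need a frame for which $Q_m$ extends to $\rr^n$.

\subsection{Smooth models for $k=1$}

Let $\theta$ be the vector field that rotates $\zeta$ and fixes $\xi$, normalized to unit length. It is defined on $\rr^n\setminus\Gamma$, which is homotopy equivalent to a circle. As $n\ge3$, the map $\theta:\rr^n\setminus\Gamma\to S^{n-1}$ is null-homotopic. On $\overline O$, the normal $\nu=\nabla\tu/|\nabla\tu|$ is orthogonal to $\theta$. Hence it is homotopic to $\theta$, and null-homotopic as well.

By the homotopy extension property and smoothing, $\nu$ extends from the compact manifold with boundary $\overline O$ to a smooth map $N:\rr^n\to S^{n-1}$. The bundle $N^\perp$ over $\rr^n$ is trivial, so it has a smooth orthonormal frame $Q$. We apply Proposition \ref{walls} with this frame and extend $\hs$ by $Q_m$. By Lemma \ref{verif}, the result is a smooth factor model as claimed in Theorem \ref{main}.

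\subsection{Analytic models for $k\ge2$}

An arbitrary analytic approximation of $\hs$ would destroy the identity in \eqref{fit}. To preserve it, we factor the barrier through a submersion to the plane. This requires a submersion of $\rr^n$ with a compact fiber component. Such maps are studied systematically in \cite{HP12}; an explicit one suffices here.

\begin{lemma}\label{subm}
Let $k\ge2$ and $\bar t:=\max\tu$. There is a smooth submersion $f:\rr^n\to\cc$ with $\tu=\bar t-|f|^2$ near $E$.
\end{lemma}

\begin{proof}
On $\cc\times\rr^{n-2}$, let
\[
f_0(\zeta,\xi):=\zeta\alpha,\qquad\alpha:=1-r_1^2+(1+\ii)z,\qquad z:=\frac{2(1-|\xi|^2)}{1+6|\xi|^2}\in\Big(-\frac13,2\Big].
\]
We claim that $f_0$ is a submersion. At $\zeta=0$, its derivative in $\zeta$ is the multiplication by $1+(1+\ii)z\ne0$. At $\zeta\ne0$, the range of $\DD f_0$ contains $\zeta\,\ii\alpha$ and $\zeta(\alpha-2r_1^2)$. If $\xi\ne0$, it also contains $\zeta(1+\ii)$. Were these three numbers real multiples of each other, we would get $r_1^2=\frac13$ and then $z=-\frac13$, which is excluded. If $\xi=0$, then $z=2$, and the first two numbers are linearly independent over $\rr$ because
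\[
\mathrm{Re}\big(\overline\alpha(\alpha-2r_1^2)\big)=3(r_1^2-2)^2+1>0.
\]

For $n\ge4$, let $H:=(0,\infty)^2$, with coordinates $(r_1,r_2)$. For $n=3$, let $H:=(0,\infty)\times\rr$, with coordinates $(r_1,\xi)$. Both $\tu$ and $|f_0|^2$ are functions on $H$. The function $\bar t-\tu$ is a sum of two proper functions of one coordinate each, with positive second derivatives and minimum $0$. Their signed square roots define a diffeomorphism $w:H\to\rr^2$ with $\bar t-\tu=|w|^2$. The function $|f_0|^2$ has a non-degenerate minimum of value $0$ at $(1,1)$. By the Morse Lemma, $|f_0|^2=|w_0|^2$ in a chart $w_0$ around this point, which we orient like $w$.

For small $\lambda>0$, the map $w_0^{-1}(\lambda w)$ embeds the closed disc $\{\tu\ge t_0\}\subset H$ into $H$. By the disc theorem \cite[Chapter 8, Theorem 3.1]{Hir76}, two equally oriented embeddings of a closed disc into a connected oriented surface without boundary differ by a compactly supported diffeomorphism. So our embedding extends to a compactly supported diffeomorphism of $H$. Keeping the angular variables fixed, we lift it to a diffeomorphism $\Theta$ of $\cc\times\rr^{n-2}$. Then $f:=\lambda^{-1}f_0\circ\Theta\circ\Psi$ has the required properties.
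\end{proof}

The bundle $\ker\DD f$ over $\rr^n$ has rank $n-2\ge m$ and is trivial. Choose a smooth orthonormal frame of it. On $O$, complete this frame to a frame $Q$ of $(\nabla\tu)^\perp$ by appending the normalization of $(\DD f)^+(\ii f)$, where $(\DD f)^+:=\DD f^\top(\DD f\,\DD f^\top)^{-1}$. Apply Proposition \ref{walls} and extend $\hs$ to $\rr^n$ by $Q_m$. Set
\[
\hf:=f\,\Big(\frac{\bar t-\hu}{\bar t-\tu}\Big)^{1/2}\quad\text{on }O,\qquad\hf:=f\quad\text{elsewhere}.
\]
Since $\bar t-\tu\ge\bar t-t_1>0$ on $O$, the map $\hf$ is $C^1$-close to $f$ for small $\delta$, and hence is a submersion. Near $E$, we have $\hu=\bar t-|\hf|^2$. The columns of $\DD\hf\,\hs$ are orthogonal to $\hf\ne0$ on $O$ and vanish outside a compact subset of $O$. Therefore,
\begin{equation}\label{lin}
\DD\hf\,\hs=(\ii\hf)\,b\qquad\text{on }\rr^n
\end{equation}
for a smooth map $b:\rr^n\to\rr^{1\times m}$.

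\medskip

Equation \eqref{lin} is stable under approximation. On a closed ball containing $K$ in its interior, approximate $\hf$, $b$ and $\hs$ in $C^2$ by polynomial maps $f_1$, $b_1$ and $\sigma_1$, and put
\[
\sigma_2:=\sigma_1+(\DD f_1)^+\big((\ii f_1)b_1-\DD f_1\,\sigma_1\big).
\]
This map is rational and uniformly close to $\hs$ on the ball. It satisfies $\DD f_1\,\sigma_2=(\ii f_1)b_1$, so $\sigma_2^\top\nabla|f_1|^2=0$ holds exactly.

To restore the eigenvalue bounds, let $P$ be the convolution of $(\hs^\top\hs)^{1/2}$ with a Gaussian kernel of small variance. It is real-analytic and $I\preceq P\preceq\sqrt L\,I$. Hence
\[
\sigma:=\sigma_2(\sigma_2^\top\sigma_2)^{-1/2}P
\]
is a real-analytic factor model. It is uniformly close to $\hs$, and $\sigma^\top\nabla|f_1|^2=0$. The function $u_1:=\bar t-|f_1|^2$ is $C^2$-close to $\hu$ on $E$. For close enough approximations, $(E,u_1,J)$ is thus a barrier and $(u_1,\sigma)$ satisfies \eqref{fit}. Lemma \ref{verif} shows that $\sigma$ is as claimed in Theorem \ref{main}.

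\medskip

If $L>1$, we first move $P$ slightly towards $\frac12(1+\sqrt L)I$, so that the singular values of $\sigma$ lie in a compact subset of $(1,\sqrt L)$. We then write $\sigma=\sigma_3R$, with the polynomial map $\sigma_3:=\det(\DD f_1\,\DD f_1^\top)\,\sigma_2$ and a continuous $m\times m$ matrix $R$. Replacing $R$ by a close polynomial approximation preserves \eqref{fit} and the eigenvalue bounds on the ball. This finishes the proof of the existence statements.

\section{Short-term relative arbitrage}\label{sec5}

We prove Theorem \ref{short} by contradiction. Let $X$ be a $C$-valued continuous martingale on $[0,T]$ with $\dd\langle X\rangle(t)=a(X(t))\,\dd t$. For $t\in(0,T]$, let $R_t\subset C$ be the closure of the union of the supports of $X(s)$, $s<t$, and put $\rho(t):=\max_{y\in R_t}|y|$. The first part of the next lemma is a version of the Stroock--Varadhan support theorem \cite{SV72}.

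\begin{lemma}\label{support}
For every locally Lipschitz $w:U\to\rr^n$, the trajectories of the vector field $aw$ that start in $R_t$ exist and stay in $R_t$ for all real times. Moreover, $\rho$ is strictly increasing.
\end{lemma}

\begin{proof}
Let $b$ be a globally Lipschitz vector field equal to $aw$ near $C$, with flow $\Phi$. Fix $s<t$ and $h>0$, and let $N$ be so large that $s+h/N<t$. Change the measure by the stochastic exponential of $N\int_s^{s+h/N}w(X)^\top\dd X$, whose quadratic variation is bounded. The new measure is equivalent to the old one and leaves the law of $X(s)$ unchanged. Under it, $Y(q):=X(s+q/N)$ satisfies
\[
Y(q)=X(s)+\int_0^qb(Y(q'))\,\dd q'+M(q),\qquad q\in[0,h],
\]
where $M$ is a martingale with $\tr\langle M\rangle(h)=O(1/N)$. By the inequalities of Doob and Gronwall, $|Y(h)-\Phi_h(X(s))|$ has expectation $O(N^{-1/2})$. Since $Y(h)\in R_t$ almost surely, letting $N\to\infty$ gives $\Phi_h(X(s))\in R_t$ almost surely. By continuity, $\Phi_h(R_t)\subset R_t$. Negative times are handled with $-w$.

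For the second claim, let $c:=\min_C\tr\,a>0$. If $s<t<t'\le T$, then
\[
\rho(t')^2\ge\mathbb E\big[|X(s+t'-t)|^2\,\big|\,X(s)\big]\ge|X(s)|^2+c(t'-t)
\]
almost surely. Hence $\rho(t')^2\ge\rho(t)^2+c(t'-t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
In case (b), take $w=\sigma/|\sigma|^2$ in Lemma \ref{support}. It shows that $\sigma$ has a trajectory contained in $C$. By the Poincar\'e--Bendixson Theorem, $\sigma$ has a periodic orbit. The region enclosed by this orbit lies in the convex set $U$ and contains a zero of $\sigma$, a contradiction. We treat case (a) in two steps.

\medskip

\noindent\textbf{Step 1: The range of $a$ is tangent to a foliation.} Let $b_1,\ldots,b_n$ be the columns of $a$. Pick $y_t\in R_t$ with $|y_t|=\rho(t)$, and let $\mathcal O_t$ be the orbit of $y_t$, that is, the set of points reached from it by composing flows of the $b_j$. By Lemma \ref{support}, $\mathcal O_t\subset R_t$. The maximum of $|y|$ on $\mathcal O_t$ is thus $\rho(t)$, so these orbits are pairwise disjoint.

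Let $h$ be the determinant of any $n$ of the fields $b_j$ and $[b_i,b_j]$. If $h$ were non-zero at a point of $\mathcal O_t$, the Chow--Rashevskii Theorem would show that $\mathcal O_t$ contains a neighborhood of that point. Transporting it by the flows, we would obtain a neighborhood of $y_t$ inside $R_t$, which is impossible. So $h=0$ on every $\mathcal O_t$.

Take distinct times $t_l$ such that $y_{t_l}$ converges to some $y_*\in C$. After relabeling, $b_1,\ldots,b_{n-1}$ are linearly independent at $y_*$. Complete them to a basis by a vector $e$. With $\Phi^j$ the flow of $b_j$, the map
\[
\Xi(s,z):=\Phi^1_{s_1}\circ\cdots\circ\Phi^{n-1}_{s_{n-1}}(y_*+ze)
\]
is an analytic chart on a small box around $0$, and each slice $\{z=\text{const}\}$ is mapped into a single orbit. The points $y_{t_l}$ therefore lie on distinct slices $\{z=z_l\}$, with $z_l\to0$, and $h\circ\Xi$ vanishes on all of these. By analyticity, $h=0$ near $y_*$, and hence on $U$.

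It follows that $a$ has rank exactly $n-1$ everywhere and that its range is involutive. By the Frobenius Theorem, the range is tangent to a real-analytic foliation of $U$ of codimension one. Its leaf $\Sigma:=\mathcal O_T$ lies in the compact set $C$.

\medskip

\noindent\textbf{Step 2: No leaf lies in a compact set.} Haefliger's theorem \cite{Hae58} (see also \cite{CL85}) states that a real-analytic foliation of codimension one has no null-homotopic closed transversal. Since $U$ is simply connected, our foliation has no closed transversal at all, and it has a smooth unit normal field $N$. A transversal arc with both ends on the same leaf can be closed up along that leaf and perturbed into a closed transversal. Hence a transversal arc meets each leaf at most once.

In particular, a leaf meets each foliation chart in at most one plaque, so it is a closed embedded hypersurface of $U$. Thus $\Sigma$ is compact. By the Jordan--Brouwer Theorem, it bounds a compact region, which lies in $U$ by convexity. After a change of sign, $N$ points into this region along all of $\Sigma$. A forward trajectory of $N$ starting in the region stays there forever, and so has an $\omega$-limit point. It then crosses the plaque through this point infinitely often, which is a contradiction.
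\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $d\ge4$, Section \ref{sec4} provides the required models for every $T<v(x)$. The solutions of \eqref{sde} are $K$-valued martingales on $[0,T]$, so they are markets free of relative arbitrage. Together with $T^*_\omega\le T^*_\infty\le v$, this gives $T^*_\infty(x)=v(x)$ for $d\ge4$, and $T^*_\omega(x)=v(x)$ for $k\ge2$, that is, for $m\le d-3$.

Finally, suppose that a market follows a smooth model with $d=3$, or an analytic model with $m=d-2$. If it had no relative arbitrage over some $[0,T]$, it would be a $K$-valued martingale with the same covariation under an absolutely continuous probability measure. This is ruled out by Theorem \ref{short}, applied with $C=K$ and a convex neighborhood $U$ of $K$.
\end{proof}

\begin{thebibliography}{MOA11}

\bibitem[AS96]{AS96} L.~Ambrosio and H.~M.~Soner, \emph{Level set approach to mean curvature flow in arbitrary codimension}, J. Differential Geom. \textbf{43} (1996).

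\bibitem[BS13]{BS13} E.~Bayraktar and M.~S\^{\i}rbu, \emph{Stochastic Perron's method for Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim. \textbf{51} (2013).

\bibitem[CIL92]{CIL92} M.~G.~Crandall, H.~Ishii, and P.-L.~Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992).

\bibitem[CL85]{CL85} C.~Camacho and A.~Lins Neto, \emph{Geometric theory of foliations}, Birkh\"auser, 1985.

\bibitem[CR23]{CR23} A.~M.~G.~Cox and B.~A.~Robinson, \emph{SDEs with no strong solution arising from a problem of stochastic control}, Electron. J. Probab. \textbf{28} (2023), arXiv:2205.02519.

\bibitem[DS95]{DS95} F.~Delbaen and W.~Schachermayer, \emph{The existence of absolutely continuous local martingale measures}, Ann. Appl. Probab. \textbf{5} (1995).

\bibitem[Fer02]{Fer02} E.~R.~Fernholz, \emph{Stochastic portfolio theory}, Springer, 2002.

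\bibitem[FKK05]{FKK05} R.~Fernholz, I.~Karatzas, and C.~Kardaras, \emph{Diversity and relative arbitrage in equity markets}, Finance Stoch. \textbf{9} (2005).

\bibitem[FKR18]{FKR18} E.~R.~Fernholz, I.~Karatzas, and J.~Ruf, \emph{Volatility and arbitrage}, Ann. Appl. Probab. \textbf{28} (2018), 378--417.

\bibitem[Gro86]{Gro86} M.~Gromov, \emph{Partial differential relations}, Springer, 1986.

\bibitem[Hae58]{Hae58} A.~Haefliger, \emph{Structures feuillet\'ees et cohomologie \`a valeur dans un faisceau de groupo\"{\i}des}, Comment. Math. Helv. \textbf{32} (1958).

\bibitem[Hir76]{Hir76} M.~W.~Hirsch, \emph{Differential topology}, Springer, 1976.

\bibitem[HP12]{HP12} G.~Hector and D.~Peralta-Salas, \emph{Integrable embeddings and foliations}, Amer. J. Math. \textbf{134} (2012).

\bibitem[Ish87]{Ish87} H.~Ishii, \emph{Perron's method for Hamilton--Jacobi equations}, Duke Math. J. \textbf{55} (1987).

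\bibitem[LR21]{LR21} M.~Larsson and J.~Ruf, \emph{Relative arbitrage: sharp time horizons and motion by curvature}, Math. Finance \textbf{31} (2021), 885--906.

\bibitem[LR24]{LR24} M.~Larsson and J.~Ruf, \emph{Minimum curvature flow and martingale exit times}, Electron. J. Probab. \textbf{29} (2024), arXiv:2003.13611.

\bibitem[LSS25]{LSS25} J.-H.~Lai, M.~Shkolnikov, and H.~M.~Soner, \emph{Relative arbitrage problem under eigenvalue lower bounds}, arXiv:2512.17702 (2025).

\bibitem[MOA11]{MOA11} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold, \emph{Inequalities: theory of majorization and its applications}, 2nd ed., Springer, 2011.

\bibitem[Ric68]{Ric68} R.~Richberg, \emph{Stetige streng pseudokonvexe Funktionen}, Math. Ann. \textbf{175} (1968).

\bibitem[ST03]{ST03} H.~M.~Soner and N.~Touzi, \emph{A stochastic representation for mean curvature type geometric flows}, Ann. Probab. \textbf{31} (2003).

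\bibitem[SV72]{SV72} D.~W.~Stroock and S.~R.~S.~Varadhan, \emph{On the support of diffusion processes with applications to the strong maximum principle}, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol.~III, 1972.

\end{thebibliography}

\end{document}
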